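# SGD on Deep Sigmoidal Networks Fits Label Noise Without Forgetting the Simple Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

Nakkiran et al. (2019) observed that a neural network trained by SGD keeps the simple classifier it learns early, even after it fits noisy labels. They proved a version of this for a linear predictor at the end of training. We prove it, on their data distribution, for tanh-type networks of any fixed depth and widths with all layers trained, and along the entire trajectory. For every noise rate below one half, a network of depth $L$ trained on $n$ examples interpolates the labels. After a short initial phase, all its iterates stay within $O(n^{-1/(2L)})$ of the regression function in $L^2$. For two layers, the initial signal and output weights are arbitrary outside an explicit null set. For deeper networks we need a large initial gain, which does not depend on $n$. We also find the exact scale that the initial noise weights may have. The main tool is an approximate Euler identity for networks whose activation is not homogeneous.

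## 1 Introduction

A network that fits mislabeled examples must change the function it computes. Why should this leave its useful part intact? Nakkiran et al. [1] gave experimental evidence that SGD first finds a simple classifier and then keeps it. Their theorem concerns inputs $x=\eta y\,e_1+e_k\in\mathbb R^d$, where $k$ is uniform on $\{2,\dots,d\}$ and the sign $\eta$ is negative with probability $p$. It states that a *linear* predictor, trained on $n=o(\sqrt d)$ examples from a suitably bounded initialization, has sample accuracy $1$ and population accuracy $1-p$ *in the limit*.

That proof uses a closed formula for the limit. A nonlinear network has no such formula, and at fixed width it is not clear that SGD fits the sample at all. We keep the distribution, the sample size and the square loss of [1], and prove the following.

**Claim A (Informal).** *A fully trained sigmoidal network learns the Bayes classifier in constant time and keeps it at every later step, although it eventually fits every noisy label. Its output also stays close to $\mathbb E[y\mid x]$.*

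**Claim B (Informal).** *Memorization begins only after a plateau of length at least of order $\sqrt n$. Every layer then moves a distance of order $n^{1/(2L)}$.*

The second claim explains the first. As the upper layers grow, tiny example-specific changes of the hidden units suffice to fit the noise. On that scale the network is almost affine, and the changes average out.

**Remark 1 (Scope).** Our initializations do not contain the class that [1] allows for linear predictors. In particular, we need the initial noise weights to be $o(n^{-(L-1)/(2L)})$. Proposition 1 shows that this is necessary for our $L^2$ conclusion.

**Related Work.** The linear case has been extended to much more general data by Shamir [2], Tsigler et al. [3] and Hashimoto et al. [4]. Chatterji and Long [5] treat deep linear networks.

For nonlinear networks, the closest result is that of Frei, Chatterji and Bartlett [6]. They prove benign overfitting for two-layer smoothed leaky ReLU networks with a frozen output layer, a vanishing initialization and a small noise rate. They need the squared ratio of signal norm to noise norm to be $O(1/n)$, whereas it equals $1$ in [1]. Later work covers ReLU and leaky ReLU networks with a frozen output layer [7, 8]. Shang et al. [9] train both layers of a two-layer convolutional network, with weak signal and no flipped labels. Kornowski et al. [10] study approximately margin-maximizing two-layer networks at small noise rates, and Zhu et al. [11] study wide deep networks under lazy training. We know of no earlier result giving interpolation and retention at all times for fully trained nonlinear networks of arbitrary depth and constant width, at every $p<1/2$. Retention is not automatic: in a different regime, Montanari and Urbani [12] find that late training can unlearn features.

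Our proof borrows several ideas. Using Euler's identity to make a normalized measure of progress monotone is due to Lyu and Li [13], and Cai et al. [14] extend it to nearly homogeneous networks. That large weights linearize a model underlies lazy training [15]. Bounding path length through a lower bound on the gradient is standard; see [16]. The observation that the first layer moves within the span of the inputs is used in [1]. The new steps are Lemmas 1 and 2, which construct directions that increase sensitivity to noise while fixing the clean output.

**Paper Organization.** Section 2 describes the setting. Section 3 states the theorem and its consequences, and Section 4 lists open questions. Appendix A contains the proof.

## 2 Networks and Their Initializations

### 2.1 Notation and Preliminaries

Norms are Euclidean or Frobenius unless marked otherwise. "With high probability" means with probability tending to $1$ as $n\to\infty$.

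**The Data.** Fix $0<p<1/2$ and let $q=1-2p$. The $n$ examples are independent copies of
$$x=s\,e_1+\zeta,\qquad y=\eta s .$$
Here $s,\eta\in\{\pm1\}$ and $\zeta\perp e_1$. The sign $\eta$ is independent of $(s,\zeta)$, with $\Pr[\eta=-1]=p$. Thus $\mathbb E[y\mid x]=qs$, and the Bayes accuracy is $1-p$.

**Assumption 1.** We have $\|\mathbb E\zeta\zeta^\top\|_{\rm op}\le n^{-2}$. With high probability, the Gram matrix $K$ of $\zeta_1,\dots,\zeta_n$ satisfies $\|K-I\|_{\rm op}\le n^{-1/2}$.

For $n=o(\sqrt d)$ this holds for the distribution of [1], where $K=I$ with high probability. It also holds for Gaussian noise $\zeta\sim\mathcal N(0,I_{d-1}/(d-1))$, where $\|K-I\|_{\rm op}=O(\sqrt{n/d})$ with high probability.

**The Model.** Fix a depth $L\ge2$ and arbitrary hidden widths, all independent of $n$. The network is
$$f(x)=W_L\,\sigma\big(W_{L-1}\cdots\sigma(W_1x)\big).$$

**Assumption 2.** The activation is smooth and odd, $\sigma'>0$, and $|\sigma^{(k)}(h)|\le Ce^{-|h|}$ for $k=1,2,3$. The function $\kappa=\sigma'-\sigma\sigma''/\sigma'$ is bounded below by a positive constant.

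Examples are $\tanh$, with $\kappa=1+\tanh^2$, and $\operatorname{erf}$, with $\kappa=\sigma'+2h\sigma$.

Write $W_1x=sb+U\zeta$, so that $b=W_1e_1$ holds the signal weights and $U$ the noise weights. The vector $\theta=(b,W_2,\dots,W_L)$ has fixed dimension. Define
$$h_1=b+u,\qquad h_{\ell+1}=W_{\ell+1}\sigma(h_\ell),\qquad g(\theta,u)=h_L .$$
By oddness, $f(x)=s\,g(\theta,sU\zeta)$. The *clean output* and the *slope* are
$$\bar g(\theta)=g(\theta,0),\qquad \delta(\theta)=\nabla_ug(\theta,0)=\nabla_b\bar g(\theta).$$

**The Algorithm.** All weights are trained by SGD on $\frac12(f(x_i)-y_i)^2$, with batch size one and constant step size $\alpha>0$. Each epoch visits every example once, in any order. We write $f_t$ for the network after $t/\alpha$ steps.

### 2.2 Admissible initializations

Let $\chi(b)=\operatorname{sign}(b)\big(2\int_0^b\sigma/\sigma'\big)^{1/2}$, applied coordinatewise. For $\sigma=\tanh$ this is $\sinh b$.

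**Definition 1.** Let $B=3+\|\theta_0\|$. The point $\theta_0$ is *admissible* in the following cases.

- $L=2$ and $W_2^\top\ne-\chi(b)$.
- $L\ge3$, $\ \|\delta(\theta_0)\|\ge C_0B^{L-5/4}$ and $|\bar g(\theta_0)|\le B^{1/2}$. Here $C_0$ is a large constant depending only on the architecture, $\sigma$ and $p$.

In both cases the initial classifier may be the opposite of the Bayes classifier. Throughout, put
$$N=n^{1/(2L)}.$$

**Assumption 3.** The initialization is deterministic, and $\theta(0)$ tends to an admissible $\theta_0$ as $n\to\infty$. For some $\epsilon=\epsilon_n\ge0$ we have $(\mathbb E\|U(0)\zeta\|^2)^{1/2}\le\epsilon N^{1-L}$ and, with high probability, $\max_i\|U(0)\zeta_i\|\le\epsilon N^{1-L}$.

Random initializations are handled by conditioning. For the two distributions above, Xavier initialization of $W_1$ gives $b(0)\to0$ and $\epsilon=o(1/N)$. For $L=2$ the limit is then admissible whenever $W_2\neq0$.

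For $L\ge3$, take also $W_\ell=\Gamma\hat W_\ell$ for $\ell\ge2$, with $\hat W_L\cdots\hat W_2\ne0$. Then $\bar g(\theta_0)=0$, $\|\delta(\theta_0)\|\asymp\Gamma^{L-1}$ and $B=O(\Gamma)$. So $\theta_0$ is admissible for every sufficiently large constant gain $\Gamma$.

## 3 Fitting the Noise Does Not Erase the Signal

**Theorem 1.** *Under Assumptions 1–3 there are constants $c,C,\epsilon_*>0$, depending only on the architecture, $\sigma$, $p$ and $\theta_0$, with the following property. If $\epsilon\le\epsilon_*$, then with high probability the following hold for all $\alpha\le n^{-4}$ and all orders of the examples.*

1. *(Retention.) At every step,*
$$\big\|f_t-\mathbb E[y\mid x]\big\|_{L^2}\le C\big(e^{-ct}+n^{-1/(2L)}+\epsilon\big).$$
2. *(Plateau.) For $C\le t\le c\sqrt n$, we have $\operatorname{sign}f_t(x_i)=s_i$ for all $i$. Thus no flipped label is fitted.*
3. *(Interpolation.) Let $T=C\sqrt n\log n$ if $L=2$, and $T=C\sqrt n$ if $L\ge3$. For $t\ge T$ the training loss is at most $C\exp(-c(t-T)/n^{1/L})$. The weights converge to a network with $f_\infty(x_i)=y_i$ for all $i$, and every layer satisfies*
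$$cN\le\|W_\ell(\infty)-W_\ell(0)\|\le CN.$$

*Proof sketch.* First the clean output approaches $q$ while $U$ barely moves. Let $\Phi$ be the further decrease of the loss, and let $R$ be the length of the path plus a constant. We show that $\Phi\gtrsim R^L/\sqrt n$ until $R$ is of order $N$, and then that training finishes within length $O(N)$. At this scale the second-order effect of the noise weights on the output is $O(1/N)$. Their first-order effect averages to almost zero over the sample. So the clean output stays close to the mean training output, which stays close to $q$. Appendix A gives the details. ∎

The theorem yields the retention claim of [1] in its original form. Their *performance correlation* is $\mu_Y(F;S)=I(F;Y)-I(F;Y\mid S)$.

**Corollary 1.** *Let $F_t=\operatorname{sign}f_t(X)$, with ties broken arbitrarily, and let $S$ be the first coordinate of $X$. On the event of Theorem 1, every iterate satisfies*
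$$\Pr[F_t=Y]\ge1-p-C(e^{-ct}+n^{-1/L}+\epsilon^2).$$
*If $\epsilon\to0$ and $t_n\to\infty$, then $\sup_{t\ge t_n}|\mu_Y(F_t;S)-I(S;Y)|\to0$.*

*Proof.* We have $\Pr[F_t=Y]=1-p-q\Pr[F_t\ne S]$ and $\Pr[F_t\ne S]\le q^{-2}\|f_t-qS\|_{L^2}^2$. Since $Y$ is independent of $X$ given $S$, we have $\mu_Y(F_t;S)=I(F_t;Y)$. The last assertion follows from the uniform continuity of mutual information on a finite alphabet. ∎

The term $\epsilon$ in the theorem cannot be reduced.

**Proposition 1.** *Take the distribution of [1], an admissible $\theta_0$ and a fixed $\epsilon\in(0,\epsilon_*]$. There is a $U(0)$ with columns of norm $\epsilon n^{-(L-1)/(2L)}$ such that, with high probability, $\|f_\infty-\mathbb E[y\mid x]\|_{L^2}\ge c\epsilon$.*

**Remark 2 (Training the upper layer matters).** Consider one tanh neuron with a frozen output weight $a>1$, with $K=I$ and $U(0)=0$. Interpolation forces $b+s_iU\zeta_i=\eta_i\operatorname{artanh}(1/a)$, and SGD preserves $\sum_is_iU\zeta_i=b-b(0)$. So the clean output of an interpolating limit tends to $a\tanh(q\operatorname{artanh}(1/a))$. This exceeds $q$ by strict concavity, and the retention bound fails.

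## 4 Discussion and Future Work

On the distribution of [1], a network of any fixed size learns the simple classifier, waits, and then memorizes without losing it. Several questions remain. We do not know whether the gain condition is needed for $L\ge3$. Oddness and the absence of biases let us fold the two signal clusters into one, so other activations and nonlinear targets require further arguments. Finally, the step size $n^{-4}$ has not been optimized.

## References

[1] P. Nakkiran, G. Kaplun, D. Kalimeris, T. Yang, B. Edelman, F. Zhang, B. Barak. SGD on neural networks learns functions of increasing complexity. arXiv:1905.11604.

[2] O. Shamir. The implicit bias of benign overfitting. arXiv:2201.11489.

[3] A. Tsigler, L. Chamon, S. Frei, P. Bartlett. Benign overfitting and the geometry of the ridge regression solution in binary classification. arXiv:2503.07966.

[4] I. Hashimoto, S. Volgushev, P. Zwiernik. Universality of benign overfitting in binary linear classification. arXiv:2501.10538.

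[5] N. Chatterji, P. Long. Deep linear networks can benignly overfit when shallow ones do. JMLR, 2023.

[6] S. Frei, N. Chatterji, P. Bartlett. Benign overfitting without linearity. arXiv:2202.05928.

[7] Y. Kou, Z. Chen, Y. Chen, Q. Gu. Benign overfitting in two-layer ReLU convolutional neural networks. ICML, 2023.

[8] K. Karhadkar, E. George, M. Murray, G. Montúfar, D. Needell. Benign overfitting in leaky ReLU networks with moderate input dimension. arXiv:2403.06903.

[9] S. Shang, X. Meng, Y. Cao, D. Zou. Initialization matters: on the benign overfitting of two-layer ReLU CNN with fully trainable layers. arXiv:2410.19139.

[10] G. Kornowski, G. Yehudai, O. Shamir. From tempered to benign overfitting in ReLU neural networks. arXiv:2305.15141.

[11] Z. Zhu, F. Liu, G. Chrysos, F. Locatello, V. Cevher. Benign overfitting in deep neural networks under lazy training. arXiv:2305.19377.

[12] A. Montanari, P. Urbani. Dynamical decoupling of generalization and overfitting in large two-layer networks. arXiv:2502.21269.

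[13] K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. arXiv:1906.05890.

[14] Y. Cai, K. Zhou, J. Wu, S. Mei, M. Lindsey, P. Bartlett. Implicit bias of gradient descent for non-homogeneous deep networks. arXiv:2502.16075.

[15] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.

[16] S. Oymak, M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? ICML, 2019.

## A Proof of Theorem 1

We assume that $n$ is large and $\epsilon\le1$. In A.1 and A.2, constants depend only on the architecture and $\sigma$. Later they may also depend on $p$ and $\theta_0$. They never depend on $n$, $\epsilon$, $\alpha$ or the order of the examples.

### A.1 Basic estimates

Replace $\zeta$ by $s\zeta$, which preserves the assumptions. Write $\langle\cdot\rangle$ for the average over the sample and $\|\cdot\|_n$ for the root mean square. With $\Theta=(\theta,U)$, put
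$$u_i=U\zeta_i,\qquad r_i=g(\theta,u_i)-\eta_i,\qquad \mathcal L=\tfrac12\|r\|_n^2,\qquad G=\|\nabla_\Theta\mathcal L\|,\qquad V=U-U(0).$$
Let $\bar r=\langle r\rangle$ and $\bar\eta=\langle\eta\rangle$, and define
$$\xi_i=\eta_i-\bar\eta,\qquad v=\|\xi\|_n\le1,\qquad \varphi_i=r_i+\xi_i,\qquad w=\langle\xi u\rangle .$$
Progress in fitting the noise is measured by
$$\Phi=\tfrac12v^2-\mathcal L=\langle\xi\varphi\rangle-\tfrac12\|\varphi\|_n^2 .$$

We work on the events of Assumptions 1 and 3, intersected with
$$|\bar\eta-q|\le1/N,\qquad \|w(0)\|\le1/(\sqrt n\log n).$$
These hold with high probability by Chebyshev's inequality. Indeed, $w(0)=\langle(\eta-q)(u(0)-\langle u(0)\rangle)\rangle$ has second moment at most $N^{2-2L}/n$. On this event $v\to2\sqrt{p(1-p)}>0$. The rest of the proof is deterministic.

The activation and its first three derivatives are bounded. By induction on $\ell$, for $R\ge\max(1,\|\theta\|)$ and all $u$,
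$$|g|\le CR,\qquad \|\nabla h_\ell\|\le CR^{\ell-1},\qquad \|\nabla^2h_\ell\|\le CR^{2\ell-3},\tag{1}$$
where derivatives are taken jointly in $(\theta,u)$.

Now let $R\ge\max(1,\|(\theta,V)\|)$, and set
$$\lambda=\frac RN,\qquad \nu=\epsilon N^{1-L}+\frac{2R}{\sqrt n},\qquad \Delta=R^{2L-2}\nu^2=\lambda^{2L-2}(\epsilon+2\lambda)^2,\qquad \mathcal E=\Delta+\|\varphi\|_n\sqrt\Delta .$$
Since $K\preceq2I$, we have $\|u\|_n\le\nu$ and $\|w-w(0)\|\le2\|V\|/\sqrt n$. Taylor's theorem and $\langle\xi\rangle=0$ give
$$\Phi+\tfrac12\|\varphi\|_n^2=\delta\cdot w+O(\Delta/R),\qquad \|w\|\le3R/\sqrt n .\tag{2}$$
Also $\|g(\theta,u)-\bar g\|_n\le C\sqrt\Delta$, so
$$\|\varphi\|_n\le|\bar r|+C\sqrt\Delta,\qquad \|r\|_n\ge v-C\sqrt\Delta,\qquad |\bar g|\le1+\|r\|_n+C\sqrt\Delta .\tag{3}$$
If $\Phi\ge0$ and $\lambda\le1$, then (1)–(3) imply
$$\Phi+\|\varphi\|_n^2\le C\lambda^L,\qquad \mathcal E\le C\lambda^{3L/2-1}(\epsilon+\lambda),\qquad|\bar g|\le C.\tag{4}$$

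We bound $G$ from below by differentiating along chosen directions. Let $X$ be a direction in $\theta$-space and let $P(u)=\partial_Xg(\theta,u)$. Suppose that $P(0)=0$. Suppose also that $\|\nabla P\|\le CR^{L-1}$ and $\|\nabla^2P\|\le CR^{2L-3}$ on a ball about $0$ containing all the $u_i$. Then
$$-\partial_X\mathcal L=\langle\xi P(u)\rangle-\langle\varphi P(u)\rangle=(\partial_X\delta)\cdot w+O(\mathcal E).\tag{5}$$
Similarly, moving $U$ in the direction $V$ gives
$$-\partial_V\mathcal L=\big\langle(\xi-\varphi)\,\nabla_ug(\theta,u)\cdot V\zeta\big\rangle=\delta\cdot(w-w(0))+O(\mathcal E).\tag{6}$$

### A.2 Directions that increase the slope

The next two lemmas hold for a sufficiently large constant $C_1$.

**Lemma 1 (Two layers).** *If $L=2$, $\Phi\ge0$ and $\lambda\le1$, then*
$$\Phi\le C_1G(1+\|\delta\|)+C_1\lambda^2(\epsilon+\lambda).$$

*Proof.* Write $a=W_2^\top$, so that $\delta_j=a_j\sigma'(b_j)$. Let $X$ have components
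$$a_j'=\delta_j/\kappa(b_j),\qquad b_j'=-\sigma(b_j)/\kappa(b_j).$$
Then $\|X\|\le C(1+\|\delta\|)$ and $\partial_X(a_j\sigma(b_j))=0$. Moreover,
$$\partial_X\delta_j=a_j\,\frac{\sigma'^2-\sigma\sigma''}{\kappa}(b_j)=\delta_j .$$
The function $P(u)=\sum_j[a_j'\sigma(b_j+u_j)+a_jb_j'\sigma'(b_j+u_j)]$ has first and second derivatives of size $O(R)$. So (5) gives $\delta\cdot w\le G\|X\|+C\mathcal E$. Now apply (2) and (4). ∎

**Lemma 2 (Approximate Euler identity).** *Let $L\ge3$, $\Phi\ge0$, $C_1\le R\le N$ and $\max_i\|u_i\|\le R^{2-L}/C_1$. Then*
$$GR\ge L\Phi-C_1\lambda^L\big(R^{-1/4}+\lambda^{1/2}\big).$$

*Proof.* In this proof $h_\ell$ and $a_\ell=\sigma(h_\ell)$ are evaluated at $u=0$, unless an argument is shown. Call a hidden layer *quiet* if $\|a_\ell\|\le R^{-1/2}$, and *loud* otherwise. A quiet layer has $\|h_\ell\|\le C\|a_\ell\|$. Call a coordinate *saturated* if $|h_{\ell j}|>R^{1/4}$. Quiet layers have no saturated coordinates, and by (4) neither does the output.

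Set $\omega_L=0$. Going down through the layers, set $\omega_\ell=\omega_{\ell+1}+1$ if layer $\ell$ is quiet, and $\omega_\ell=0$ if it is loud.

We construct $X=(b',W_2+Z_2,\dots,W_L+Z_L)$, with $\|b'\|,\|Z_\ell\|\le CR^{3/4}$, so that $h'_\ell:=\partial_Xh_\ell$ satisfies
$$h'_{\ell j}=-\omega_\ell h_{\ell j}\ \text{ if $j$ is unsaturated},\qquad h'_{\ell j}\in\{0,h_{\ell j}\}\ \text{ if $j$ is saturated}.\tag{7}$$

For a hidden layer, (7) has two consequences:
$$\partial_Xa_\ell=-\omega_\ell a_\ell+\psi_\ell,\qquad\|\psi_\ell\|\le CR^{-1/2}\|a_\ell\|,\tag{8}$$
$$|h'_{\ell j}\,\sigma^{(k)}(h_{\ell j}+z)|\le CR^{-1/2}\qquad(|z|\le1,\ k=1,2,3).\tag{9}$$
For a quiet layer, these follow from $h\sigma'(h)-\sigma(h)=O(h^2)$ and $\|h_\ell\|\le C\|a_\ell\|\le CR^{-1/2}$. In a loud layer only saturated coordinates move. For them $|h|e^{-|h|}\le C/R$, and $1/R\le R^{-1/2}\|a_\ell\|$.

*Construction.* The choice $b'=-\omega_1b$ gives (7) for $\ell=1$, and $\|b'\|\le C$. Given (7) for layer $\ell$, (8) yields
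$$h'_{\ell+1}=(1-\omega_\ell)h_{\ell+1}+W_{\ell+1}\psi_\ell+Z_{\ell+1}a_\ell .$$
We take $Z_{\ell+1}$ of minimum norm subject to one of the following equations.

- If layer $\ell$ is quiet, require $Z_{\ell+1}a_\ell=-W_{\ell+1}\psi_\ell$. By (8) this is solvable, even if $a_\ell=0$, with $\|Z_{\ell+1}\|\le CR^{1/2}$. Then $h'_{\ell+1}=-\omega_{\ell+1}h_{\ell+1}$. This gives (7), since $\omega_{\ell+1}=0$ whenever layer $\ell+1$ has a saturated coordinate.
- If layer $\ell$ is loud, let $\tilde h$ be $h_{\ell+1}$ with its saturated coordinates set to zero. Require $Z_{\ell+1}a_\ell=-W_{\ell+1}\psi_\ell-(1+\omega_{\ell+1})\tilde h$. Then (7) holds, and $\|Z_{\ell+1}\|\le CR^{1/2}+CR^{1/4}/\|a_\ell\|\le CR^{3/4}$.

*Verifying the hypotheses of (5).* At the output, (7) says that $P(0)=0$. Let $P_\ell(u)=\partial_Xh_\ell(u)-h'_\ell$, so that $P_\ell(0)=0$, $P_1=0$ and $P_L=P$. With $\odot$ the coordinatewise product,
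$$P_{\ell+1}(u)=(W_{\ell+1}+Z_{\ell+1})\sigma(h_\ell(u))+W_{\ell+1}\big[\sigma'(h_\ell(u))\odot(h'_\ell+P_\ell(u))\big]-h'_{\ell+1}.$$
On the ball $\|u\|\le R^{2-L}/C_1$, hidden preactivations move by at most $1$, so (9) applies. On this ball we claim that $\|\nabla P_\ell\|\le CR^{\ell-1}$ and $\|\nabla^2P_\ell\|\le CR^{2\ell-3}$.

If this holds for some $\ell<L$, then $\|P_\ell\|\le C$. By (1) and (9), both $\sigma(h_\ell(u))$ and the bracket then have gradient $O(R^{\ell-1})$ and Hessian $O(R^{2\ell-2})$. Multiplying by matrices of norm $O(R)$ proves the claim for $\ell+1$. So (5) applies.

*Conclusion.* We have $\delta^\top=W_LD_{L-1}\cdots W_2D_1$, where $D_\ell=\operatorname{diag}\sigma'(h_\ell)$. By (9), $\|\partial_XD_\ell\|\le CR^{-1/2}$. The product rule gives
$$\partial_X\delta=(L-1)\delta+O(R^{L-5/4}).$$
The direction $(X,V)$ has norm at most $R+CR^{3/4}$. Add (5) and (6), and use (2) and the bound $\mathcal E\le C\lambda^{L+1/2}$ from (4). We obtain
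$$G(R+CR^{3/4})\ge L\Phi-C\lambda^L(R^{-1/4}+\lambda^{1/2}).$$
Dividing by $1+CR^{-1/4}$ and using $\Phi\le C\lambda^L$ proves the lemma. ∎

### A.3 The initial phase

**Lemma 3 (The clean flow).** *For admissible $\theta_0$, the solution of $\dot\vartheta=(q-\bar g(\vartheta))\nabla\bar g(\vartheta)$ with $\vartheta(0)=\theta_0$ converges to a point $\theta_*$ with $\bar g(\theta_*)=q$ and $\delta_*:=\delta(\theta_*)\ne0$. If $L\ge3$, then $\|\theta_*-\theta_0\|\le1$ and $\|\delta_*\|\ge\|\delta(\theta_0)\|/2$.*

*Proof.* The solution is a time change of $d\vartheta/d\tau=\pm\nabla\bar g$, with the sign of $q-\bar g(\theta_0)$. It suffices to show that this second flow reaches the level $q$ in finite time, at a point with the stated properties.

Let $L\ge3$. By (1), $\|\nabla\bar g\|\ge\|\delta\|\ge\|\delta(\theta_0)\|/2$ on the ball about $\theta_0$ of radius $c\|\delta(\theta_0)\|B^{3-2L}\le1$. Before the flow leaves this ball, $\bar g$ changes by at least $cC_0^2B^{1/2}/2$. For large $C_0$ this exceeds $B^{1/2}+1\ge|q-\bar g(\theta_0)|$.

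Let $L=2$ and $a=W_2^\top$. The flow exists for all $\tau$, since $\|\nabla\bar g\|\le C(1+\|a\|)$. It satisfies
$$\frac{d}{d\tau}\|a\|^2=\pm2\bar g,\qquad \|a\|^2\Big|\frac{d\bar g}{d\tau}\Big|\ge\bar g^2 .$$
Suppose that it never reaches $q$. If $\bar g$ is ever positive, it stays in a compact subinterval of $(0,\infty)$ from then on. Hence $\|a\|^2=O(1+\tau)$ and $|d\bar g/d\tau|\ge c/(1+\tau)$. This is impossible for a bounded monotone function.

Otherwise the flow ascends, and $\bar g\le0$ forever. Then $\|\nabla\bar g\|^2=\sum_j[\sigma(b_j)^2+a_j^2\sigma'(b_j)^2]$ is integrable in $\tau$, so $(a,b)\to0$ along a subsequence. However, $\chi\chi'=\sigma/\sigma'$ gives
$$\frac d{d\tau}\big(a_j+\chi(b_j)\big)=\frac{\sigma(b_j)}{\chi(b_j)}\big(a_j+\chi(b_j)\big),$$
where $\sigma/\chi$ extends to a positive continuous function. So $\|a+\chi(b)\|$ is nondecreasing. It is initially positive by admissibility, which is a contradiction.

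Finally, $\bar g(\theta_*)=q$ forces $a\ne0$, and hence $\delta_*\ne0$. ∎

From now on, $\Theta(t)$ denotes the piecewise linear interpolation of the iterates at the ends of epochs. Differential statements hold for almost every $t$.

**Lemma 4 (SGD as a perturbed flow).** *During an epoch that starts with $\|\theta\|\le N\log n$,*
$$\dot\Theta=-\nabla\mathcal L(\Theta)+z,\qquad\|z\|\le8n^{-3/2}\|r(t)\|_n .$$
*The actual iterate at time $t$ is within $8n^{-5/2}\|r(t)\|_n$ of $\Theta(t)$.*

*Proof.* For $\|\theta\|\le2N\log n$, (1) gives $|r_i|\le CN\log n$, $\|\nabla r_i\|\le\sqrt n$ and $\|\nabla^2(r_i^2/2)\|_{\rm op}\le n$. Since $\alpha\le n^{-4}$, the epoch stays in this region.

Let $r^0$ be the residual at the start of the epoch, and let $D$ be the largest displacement during it. Then $D\le n\alpha(\sqrt n\|r^0\|_n+nD)$, so $D\le2n^{-5/2}\|r^0\|_n$. Each gradient in the epoch is evaluated within $2D$ of $\Theta(t)$, so $\|z\|\le2nD$. Finally, $\|r(t)\|_n\ge\|r^0\|_n-\sqrt nD\ge\|r^0\|_n/2$. ∎

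Since $\nabla_U\mathcal L=\langle r\,\nabla_ug\,\zeta^\top\rangle$ and $I/2\preceq K\preceq2I$,
$$\frac{1}{2n}\|r\nabla_ug\|_n^2\le\|\nabla_U\mathcal L\|^2\le\frac2n\|r\nabla_ug\|_n^2 .\tag{10}$$
Fix a constant $t_0$. On $[0,t_0]$, while $\theta$ is bounded, we therefore have $\|\dot V\|=O(n^{-1/2})$ and $\dot\theta=(q-\bar g)\nabla\bar g+o(1)$. By Grönwall's inequality,
$$\sup_{t\le t_0}\|\theta(t)-\vartheta(t)\|=o(1),\qquad\|V(t_0)\|=O(n^{-1/2}).$$

Choose $\rho\in(0,1/2]$ such that $\|\delta\|\ge\|\delta_*\|/2$ and $\bar g\ge q/2$ within distance $2\rho$ of $\theta_*$. By Lemma 3, a large constant $t_0$ makes $\|\theta(t_0)-\theta_*\|\le\rho$ and $\|r(t_0)\|_n\le2$. It also makes $|\bar r(t_0)|$ smaller than any prescribed positive constant.

For $t\ge t_0$ we use
$$R(t)=R_0+\int_{t_0}^t\|\dot\Theta\|,\qquad R_0=\max\{B,\ 2+\|\theta_*\|,\ 8C_1\}.$$
This dominates $\|(\theta,V)\|$. For $L\ge3$, admissibility and (1) force $B\ge8C_1$ when $C_0$ is large, and so $R_0=B$.

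### A.4 The rest of the trajectory

The following inequalities hold strictly at $t_0$:
$$R\le N\log n,\qquad\|\delta\|\ge R^{L-1}/\log n,\qquad\max_i\|u_i\|\le N^{1-L}\log^2n .\tag{11}$$
Let $t^*\le\infty$ be the first time one of them becomes an equality. Until we show that $t^*=\infty$, all intervals are cut off at $t^*$.

By (1) and (11),
$$\|\nabla_ug(\theta,u_i)-\delta\|\le CR^{L-1}(\log n)^L/N\le\|\delta\|/2\qquad\text{for all }i.\tag{12}$$
So (10) gives the first inequality in (13). By Lemma 4, that inequality implies $\|z\|\le G/(2\sqrt n)$, which gives the others:
$$G\ge\frac{\|\delta\|\,\|r\|_n}{4\sqrt n},\qquad \frac G2\le\dot R\le2G,\qquad \dot\Phi\ge(1-n^{-1/2})\,G\dot R .\tag{13}$$
In particular, $\Phi$ is nondecreasing and $\|r\|_n\le2$.

**Lemma 5 (The mean residual).** *If $\|\delta\|\ge\gamma R^{L-1}$ on $[t_0,t]$, then at time $t$*
$$|\bar r|\le|\bar r(t_0)|e^{-\gamma^2(t-t_0)/8}+C\gamma^{-1}R^{L-2}\nu,\qquad G\le CR^{L-1}|\bar r|+CR^{2L-3}\nu .$$

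*Proof.* Let $J=\nabla\bar r$. Then $\nabla\mathcal L=\bar rJ+\langle(r-\bar r)\nabla r\rangle$. In the $\theta$-component of the last term we may subtract $\nabla_\theta g(\theta,0)$ from each $\nabla_\theta r_i$. By (1), that component is $O(R^{2L-3}\nu)$. The $U$-component is $O(R^{L-1}/\sqrt n)$ as in (10), which is no larger. Since $\|J\|\le CR^{L-1}$, the bound on $G$ follows. With Lemma 4 we also get
$$\frac{d\bar r}{dt}=-\|J\|^2\bar r+O(\|J\|R^{2L-3}\nu).$$
The $b$-component of $J$ is $\langle\nabla_ug\rangle$, so $\|J\|\ge\gamma R^{L-1}/2$ by (12). Therefore $\frac d{dt}|\bar r|\le-\gamma^2|\bar r|/8$ whenever $|\bar r|\ge C\gamma^{-1}R^{L-2}\nu$. This threshold is nondecreasing in time, which proves the first bound. ∎

**Lemma 6 (The path is short).** *If $\epsilon_*$ is small, then $t^*=\infty$, and for all $t\ge t_0$*
$$R\le CN,\qquad\|\delta\|\ge cR^{L-1}.$$
*Moreover, $R\le R_0+\rho$ for $t\le c\sqrt n$. For $t\ge T$ we have $\Phi\ge c$, $R\ge cN$ and $\|r\|_n\le2e^{-c(t-T)/N^2}$.*

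*Proof.* **Step 1: the plateau.** Let $t_1=t_0+\log^2n$, and let $t_2$ be the time at which $R=R_0+\rho$. Before $t_2$ we have $\|\delta\|\ge\|\delta_*\|/2$, so Lemma 5 applies with constants independent of $t_0$. Integrating its bound on $G$ gives
$$R(\min(t_1,t_2))-R_0\le C|\bar r(t_0)|+o(1).$$
We fix $t_0$ so that this is at most $\rho/2$. Then $t_1<t_2$.

By (10), $\|V(t_1)\|=O(n^{-1/2}\log^2n)$, so $\|w(t_1)\|=o(n^{-1/2})$. By Lemma 5 and (3), $\|\varphi(t_1)\|_n\le C\nu$. Since $\sqrt n\,\nu^2\le2\epsilon^2+o(1)$ on $[t_0,t_2]$, (2) gives
$$\sqrt n\,|\Phi(t_1)|\le C\epsilon^2+o(1).$$
On $[t_0,t_2]$, (3) gives $\|r\|_n\ge v/2$, and thus $G\ge v\|\delta_*\|/(16\sqrt n)$. Put $\Lambda=R-R(t_1)$, so that $\Lambda(t_2)\ge\rho/2$. For small $\epsilon_*$, (13) yields
$$t_2\le C\sqrt n,\qquad \sqrt n\,\Phi(t_2)\ge\frac{v\|\delta_*\|}{20}\,\Lambda(t_2).\tag{14}$$
Conversely, $\dot R^2\le4\dot\Phi$ by (13), and $\Phi(t_2)\le C/\sqrt n$ by (2). Cauchy–Schwarz gives $(\rho/2)^2\le C(t_2-t_1)/\sqrt n$. Hence $t_2\ge c\sqrt n$.

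**Step 2: growth.** Define the normalized progress
$$M=\Phi/\lambda^L=\sqrt n\,\Phi/R^L .$$
We find constants $M_0,\lambda_0>0$ such that $M\ge M_0$ from $t_2$ until the time $t_3$ at which $\lambda=\lambda_0$. We always take $\lambda_0\le1$ small enough that (3) gives $\|r\|_n\ge v/2$ before $t_3$.

*Case $L=2$.* Suppose that $GR\le4\Phi$ at some time in $[t_2,t_3]$. Insert this and $\|\delta\|\le8\sqrt nG/v$ into Lemma 1. Dividing by $\Phi$ and using $R\ge8C_1$, we get
$$1\le\tfrac12+CM+C_1(\epsilon+\lambda)/M .$$
Using (14), choose a small constant $M_0\le M(t_2)/2$. Then choose $\epsilon_*$ and $\lambda_0$ much smaller than $M_0$. The last inequality is now impossible for $M\in[M_0,2M_0]$. In that range we therefore have $GR>4\Phi$. By (13), $\dot\Phi\ge2\Phi\dot R/R$, which means $\dot M\ge0$. Hence $M$ never falls below $M_0$.

*Case $L\ge3$.* Let $t'$ be the time at which $\Lambda=B$. On $[t_2,t']$ we have $R\le3B$ and $\Phi\ge c/\sqrt n$, so $M\ge c$. On this interval we also have $\|V\|\le\Lambda+o(1)$ and, by (4), $\mathcal E=o(n^{-1/2})$. So (2) and (6) give
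$$G\,(\Lambda+o(1))\ge\Phi-o(n^{-1/2}).$$
By (13), $\dot\Phi/\Phi\ge(1-o(1))\dot\Lambda/\Lambda$. Integrating from (14), and using Lemma 3 and admissibility,
$$M(t')\ge\frac{v\|\delta_*\|B}{40\,(3B)^L}\ge\frac{vC_0}{80\cdot3^L}\,B^{-1/4}.$$

On $[t',t_3]$, Lemma 2 applies by (11). Together with (13) and $M\le C$, it gives
$$\dot M=\lambda^{-L}\big(\dot\Phi-L\Phi\dot R/R\big)\ge-C_2\big(R^{-1/4}+\lambda^{1/2}\big)\dot R/R .$$
Here $C_2$ depends only on the architecture and $\sigma$. Integration gives
$$M\ge M(t')-4C_2B^{-1/4}-2C_2\lambda_0^{1/2}.$$
Take $C_0$ so large that $M(t')\ge6C_2B^{-1/4}$, a choice that does not depend on $\theta_0$. Then take $\lambda_0\le B^{-1/2}/4$. It follows that $M\ge C_2B^{-1/4}$ on $[t',t_3]$.

*Both cases.* Decrease $\epsilon_*$ and $\lambda_0$ so that the error term in (2) is at most $M_0\lambda^L/2$. Then (2) gives $\|\delta\|\ge M_0R^{L-1}/6$ on $[t_2,t_3]$. Combining this with Step 1 and (13),
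$$\|\delta\|\ge cR^{L-1},\qquad\dot R\ge cR^{L-1}/\sqrt n\qquad\text{on }[t_0,t_3].\tag{15}$$
Integrating the second inequality gives $t_3\le T$.

**Step 3: interpolation.** After $t_3$ we have $\Phi\ge M_0\lambda_0^L$. Also $\Delta/R=o(1)$, since $\lambda_0\le\lambda\le\log n$. So (2) and (13) give
$$\|\delta\|\ge c\sqrt n/R,\qquad G\ge c\|r\|_n/R,\qquad\frac d{dt}\|r\|_n\le-c\,\dot R/R .$$
(If $r$ ever vanishes, the path is constant from then on.) Since $\|r\|_n\le2$, integrating the last inequality gives $R\le CN$. Substituting this back yields $\|\delta\|\ge cR^{L-1}$ and
$$\|r(t)\|_n\le2e^{-c(t-t_3)/N^2},\qquad R(\tilde t)-R(t)\le CN\|r(t)\|_n\qquad(t_3\le t\le\tilde t).\tag{16}$$

**Step 4: individual examples.** It remains to improve the third bound in (11). Each row of $K-I$ has norm at most $n^{-1/2}$. Hence Lemma 4 gives
$$\dot u_i=-\frac1n\sum_jK_{ij}r_j\nabla_ug(\theta,u_j)+O(\|z\|)=-\frac1n\,r_i\nabla_ug(\theta,u_i)+O(R^{L-1}/n).$$
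Put $\tau_i=\nabla_ug(\theta,u_i)\cdot u_i$. By (1), (3), (11) and $R\le CN$,
$$r_i=\tau_i+\bar g-\eta_i+O(R^{2L-3}\|u_i\|^2)=\tau_i+O(1).$$
So $-r_i\tau_i\le C|\tau_i|\le CR^{L-1}\|u_i\|$, and therefore
$$\frac d{dt}\|u_i\|\le CR^{L-1}/n .$$

At $t_0$ we have $\|u_i\|\le CN^{1-L}$. Its later increase is bounded in three parts.

- On $[t_0,t_3]$ it is at most $CN/\sqrt n=CN^{1-L}$, by (15).
- During the next $CN^2\log n$ units of time it is at most $CN^{L+1}n^{-1}\log n=CN^{1-L}\log n$.
- Afterwards $\|r\|_n\le1/n$, so it is at most $CN/n$, by (16).

Thus $\max_i\|u_i\|\le CN^{1-L}\log n$. All three inequalities in (11) would be strict at a finite $t^*$, so $t^*=\infty$. ∎

### A.5 Completing the proofs

*Proof of Theorem 1.* By Lemma 4 and (1), it suffices to treat the interpolated path. Passing to the actual iterates changes each training output by $O(n^{-2}\|r\|_n)$, and the function by $O(n^{-2})$ in $L^2$.

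*Part 1.* On $[0,t_0]$ the output is bounded, so the claim holds for a large $C$. Let $t\ge t_0$.

A step on example $i$ adds some vector $\beta$ to $b$, and adds $\beta\zeta_i^\top$ to $U$. Hence
$$b-b(0)=\sum_j\beta_j,\qquad V=\sum_j\beta_j\zeta_j^\top$$
for some vectors $\beta_j$, and $\sum_j\|\beta_j\|^2\le2\|V\|^2$. Since $\|(K-I)\mathbf 1\|\le1$,
$$\Big\|\sum_iV\zeta_i\Big\|=\Big\|b-b(0)+\sum_j\big((K-I)\mathbf 1\big)_j\beta_j\Big\|\le CR .$$
So $\|\langle u\rangle\|\le\epsilon N^{1-L}+CN/n$.

Averaging the Taylor expansion of $g$ over the sample gives
$$\bar r+\bar\eta=\bar g+\delta\cdot\langle u\rangle+O(R^{2L-3}\nu^2).$$
By Lemma 6, $R\le CN$ and $\nu\le CN^{1-L}$. So the last two terms are $O(\epsilon+1/N)$. By Lemmas 5 and 6, $|\bar r|\le Ce^{-ct}+C/N$. Since $|\bar\eta-q|\le1/N$, we conclude that
$$|\bar g-q|\le C(e^{-ct}+1/N+\epsilon).$$
For a fresh example, (1) and Assumptions 1 and 3 give
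$$\mathbb E|g(\theta,U\zeta)-\bar g|^2\le CN^{2L-2}\big(\epsilon^2N^{2-2L}+N^2n^{-2}\big)=C(\epsilon^2+1/n).$$
These two bounds prove Part 1.

*Part 2.* For $t_0\le t\le c\sqrt n$, Lemma 6 gives $R\le R_0+\rho$, so $\bar g\ge q/2$. By (11), $g(\theta,u_i)=\bar g+o(1)$ for all $i$. Hence $s_if_t(x_i)\ge q/4$.

*Part 3.* Lemma 6 gives the bound on the loss. The path has length at most $CN$, so it converges, and its limit has zero loss. At the limit,
$$cN^{L-1}\le\|\delta\|\le C\prod_{\ell=2}^L\|W_\ell\|,$$
and each factor is at most $CN$. So each factor is at least $cN$, while its initial value is bounded. Finally, $\Phi\ge c$ and (2) give $\|w\|\ge cN/\sqrt n$, and hence $\|V\|\ge cN$. ∎

*Proof of Proposition 1.* Return to the original variable $\zeta=e_k$. Let the first hidden layer have width $m$. Set $U(0)e_k=\epsilon N^{1-L}e_{j(k)}$, where $j(k)$ cycles through $1,\dots,m$. Columns whose index does not occur in the sample are never updated, and they form a $1-o(1)$ fraction of all columns. For such a $k$, (1) gives
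$$s f_\infty(se_1+e_k)-q=(\bar g-q)+s\,\epsilon N^{1-L}\delta_{j(k)}+O(1/N).$$
The sign $s$ is uniform and independent of $k$, so the first two terms are orthogonal in $L^2$. The mean squared error is therefore at least $\epsilon^2N^{2-2L}\|\delta\|^2/m-o(1)$. By Lemma 6, this is at least $c\epsilon^2$. ∎
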